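\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{bm,cite,amssymb,amsmath}

\newtheorem{remark}{\underline{Remark}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\Sgb}{\overline{\boldsymbol{\Sigma}}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\Ps}{\widehat{\boldsymbol{\Psi}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PF}{P_{\mathrm F}}
\newcommand{\PD}{P_{\mathrm D}}
\newcommand{\gW}{\gamma_{\mathrm W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Large-Array Limits of CFAR Rank-One Detection in Colored\\Gaussian Noise: Beyond the Whitening Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind detectors for noise of unknown covariance usually obtain a \textit{Constant False Alarm Rate} (CFAR) by whitening with noise-only samples and testing the resulting eigenvalues. The \textit{Standard Condition Number} (SCN) detector is one example. All such detectors fail below a known signal-to-noise ratio (SNR), which diverges as the training size falls to the number of sensors. This paper finds the limits of CFAR detection when the detector is unrestricted. The setting is a rank-one Gaussian signal in complex Gaussian noise of bounded condition number, with sample sizes proportional to the number of sensors. We introduce an explicit index $\Delta$ and construct one detector that is exactly CFAR for every covariance and power mismatch and succeeds whenever $\Delta>1$. If $\Delta<1$ and the pooled covariance meets a standard regularity condition, every CFAR detector fails on average over the orientation of the array. We also obtain, with no regularity condition, the minimax SNR threshold in closed form for noise of condition number at most $K$. It is finite even with fewer training samples than sensors, and it is strictly below the whitening threshold exactly when $K$ is below an explicit value.
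\end{abstract}

\begin{IEEEkeywords}
CFAR detection, standard condition number, noise uncertainty, whitening, phase transition, random matrix theory.
\end{IEEEkeywords}

\section{Introduction}
Radar, cognitive radio, and integrated sensing and communication receivers must detect weak signals in noise whose power and spatial correlation are unknown. Such uncertainty can make detection impossible however long the receiver listens~\cite{tandra}. The usual remedy for an array of $m$ sensors is to collect $n$ noise-only snapshots, use them to whiten the covariance of $p$ sensing snapshots, and test its eigenvalues~\cite{chamain}. Udupitiya \emph{et al.}~\cite{source} showed that the SCN of the whitened matrix stays CFAR when the noise power changes between the two phases, and derived its finite-sample distribution. SCN detection for integrated sensing and communication is studied in~\cite{obando}.

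The large-array limit of this approach is known. The largest whitened eigenvalue leaves the noise bulk only above a critical SNR $\gW$~\cite{ns}, and below $\gW$ the whitened eigenvalues do not permit reliable detection~\cite{jo}. This threshold diverges as $n/m\downarrow1$. With a known covariance, by contrast, the threshold is $\sqrt{m/p}$~\cite{bbp,omh}. Diagonal loading~\cite{carlson} and ridge-regularized largest-root tests~\cite{li} are designed for scarce training data. In a related estimation problem with rotationally invariant noise, it is optimal to apply a nonlinear function to the data matrix first~\cite{barbier}.

These results leave open how much of the gap between $\sqrt{m/p}$ and $\gW$ is caused by the CFAR requirement and how much by whitening. This paper answers that question for the Gaussian rank-one model of~\cite{source}, when $m,n,p$ grow proportionally and the noise has bounded condition number. There are three contributions.
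(i) We construct a detector that is exactly CFAR at every sample size (Sec.~III), and show that it succeeds whenever a chi-square index $\Delta$ exceeds one (Theorem~\ref{th:1}). It needs no knowledge of the noise spectrum or the signal.
(ii) We prove a matching converse for $\Delta<1$ (Theorem~\ref{th:2}). It covers all CFAR detectors, on average over orientations, when the pooled covariance is regular.
(iii) We give the minimax threshold under a bound $K$ on the noise condition number, and find the value of $K$ at which whitening becomes minimax (Theorem~\ref{th:3}).

The proofs use several established tools: compression to a random subspace~\cite{bcn,cm}, the truncated second-moment method~\cite{pwbm}, averaging of a density over a random subsphere~\cite{kr}, and the anisotropic local law~\cite{ky}. The main obstacle in the converse is that the likelihood contains a full-rank integral over the unknown noise eigenvectors. We control this integral by convexity, without evaluating it.

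\section{System Model and Signal Model}
\subsubsection{Training Phase}
The sensors record $\mb X\in\mathbb C^{m\times n}$ with independent $\mathcal{CN}_m(\mb 0,\Sg)$ columns. The covariance $\Sg\succ0$ is unknown.

\subsubsection{Sensing Phase}
Independently of $\mb X$, the sensors record $\mb Y\in\mathbb C^{m\times p}$ with independent columns
\begin{equation}
\mb y[k]\sim\begin{cases}\mathcal{CN}_m(\mb 0,\mu\Sg),&\mathcal H_0,\\ \mathcal{CN}_m\big(\mb 0,\mu(\Sg+\mb h\mb h^\dagger)\big),&\mathcal H_1.\end{cases}
\end{equation}
The mismatch factor $\mu>0$ and the channel $\mb h$ are unknown. The signal power is absorbed in $\mb h$, so $\mb h^\dagger\Sg^{-1}\mb h$ is the effective SNR of~\cite{source}. We write $\PF$ and $\PD$ for the false-alarm and detection probabilities, and $\kappa=\lambda_{\max}/\lambda_{\min}$. When $n\ge m$, the whitened matrix is $\Ps=(n/p)(\mb X\mb X^\dagger)^{-1}\mb Y\mb Y^\dagger$. We require neither $n\ge m$ nor $p\ge m$.

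\subsubsection{Large-Array Regime}
Put $N=n+p$. In all limits $m\to\infty$, $n/m\to a$ and $p/m\to b$, with $a,b\in(0,\infty)$. The \emph{spectral measure} of a unit vector $\mb u$ under a Hermitian matrix with eigenpairs $(\lambda_i,\mb v_i)$ is $\sum_i|\mb v_i^\dagger\mb u|^2\delta_{\lambda_i}$.

\emph{Assumption (A):} The eigenvalues of $\Sg$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $\nu$. Also $\mb h^\dagger\Sg^{-1}\mb h\to\gamma\in(0,\infty)$, and the spectral measure of $\Sg^{-1/2}\mb h/\|\Sg^{-1/2}\mb h\|$ under $\Sg$ converges to $\sigma$.

Thus $\nu$ is the noise spectrum, and $\sigma$ records where the signal lies within it. We set
\[
c=\lim\frac mN=\frac1{a+b},\qquad q=\lim\frac pN=\frac b{a+b},\qquad\theta=q\gamma,\qquad\beta(w)=\int\frac{t}{w-t}\dd\sigma(t).
\]

\subsubsection{Pooled Model}
Let $\mb Z=[\mb X,\mu^{-1/2}\mb Y]$ and $\mb G=\mb Z^\dagger\mb Z/N$. Let $\mathcal S\subset\mathbb C^N$ be the span of the last $p$ coordinate vectors. Under $\mathcal H_0$ the law of $\mb G$ is unitarily invariant, whatever $\Sg$ is. Under $\mathcal H_1$,
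\begin{equation}\label{eq:pool}
\mb Z=\mb Z_0+\mb h\mb s^\dagger,\qquad\mb u\triangleq\mb s/\|\mb s\|,
\end{equation}
where $\mb Z_0$ has independent $\mathcal{CN}_m(\mb 0,\Sg)$ columns and $\mb s$ is an independent standard Gaussian vector in $\mathcal S$.

For $z$ in the upper half-plane, let $w=w(z)$ be the unique solution in the upper half-plane of the Marchenko--Pastur equation~\cite{sc}
\begin{equation}\label{eq:mp}
z=w+c\int\frac{wt}{w-t}\dd\nu(t).
\end{equation}

\begin{lemma}[Spectrum Seen by the Signal]\label{lem:spec}
Under (A) and $\mathcal H_1$, the eigenvalue distribution of $\mb G$ and the spectral measure of $\mb u$ under $\mb G$ converge weakly, in probability, to probability measures $F_0$ and $F_1$ given by
\begin{equation}\label{eq:F}
\int\frac{\dd F_0(x)}{z-x}=\frac1w,\qquad\int\frac{\dd F_1(x)}{z-x}=\frac1{w\,(1-\theta\beta(w))}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
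The first limit is the Marchenko--Pastur theorem, which a rank-one term does not affect. By the right invariance of $\mb Z_0$ we may take $\mb u=\mb e_1$. The first column of $\mb Z$ is then $\mb z_1=\mb Z_0\mb e_1+\|\mb s\|\mb h$. With $\mb S_1=(\mb Z\mb Z^\dagger-\mb z_1\mb z_1^\dagger)/N$, the Schur complement formula gives
\[
\big[\mb u^\dagger(z-\mb G)^{-1}\mb u\big]^{-1}=z-\frac zN\,\mb z_1^\dagger(z-\mb S_1)^{-1}\mb z_1 .
\]
In quadratic forms with independent vectors of bounded norm, $z(z-\mb S_1)^{-1}$ may be replaced by $w(w-\Sg)^{-1}$ with vanishing error~\cite{rm}. By the law of large numbers, the right side therefore tends to $z-c\int wt(w-t)^{-1}\dd\nu-\theta w\beta(w)=w(1-\theta\beta(w))$. The limit $F_1$ has mass one because $\|\mb G\|$ is bounded with probability tending to one.
\end{IEEEproof}

We define the \emph{detectability index}
\begin{equation}\label{eq:Delta}
\Delta\triangleq\frac ab\,\chi^2,\qquad\chi^2\triangleq\int\Big(\frac{\dd F_1}{\dd F_0}-1\Big)^2\dd F_0,
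\end{equation}
with $\chi^2=\infty$ unless $F_1\ll F_0$. It depends only on $(a,b,\gamma,\nu,\sigma)$, and a common rescaling of $\Sg$ and $\mb h\mb h^\dagger$ leaves it unchanged.

\begin{remark}[Evaluating the Index]
Where $F_0$ has positive density, put $w=w(x+\mathrm i0)$. Taking imaginary parts in \eqref{eq:F} gives
\[
\frac{\dd F_1}{\dd F_0}(x)=\frac{1+\theta\int t^2|w-t|^{-2}\dd\sigma(t)}{|1-\theta\beta(w)|^2}.
\]
If $c<1$, then $w\sim z/(1-c)$ as $z\to0$. Hence $F_0(\{0\})=1-c$ and $F_1(\{0\})=(1-c)/(1+\theta)$.
\end{remark}

\section{Weighted Gram Detector}
Normalize each column of $[\mb X,\mb Y]$ to unit length, and let $\widehat{\mb G}$ be the $N\times N$ Gram matrix of the normalized columns. For a positive weight function $f$, define
\begin{equation}\label{eq:Tf}
T_f(\widehat{\mb G})=1-\frac{\tr f(\widehat{\mb G})}{n}\;\lambda_{\min}\Big(\big[f(\widehat{\mb G})^{-1}\big]_{\mathcal S}\Big),
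\end{equation}
where $[\,\cdot\,]_{\mathcal S}$ is the lower right $p\times p$ block. Fix an enumeration $f_1,f_2,\dots$ of the positive, continuous, piecewise linear functions on $[0,\infty)$ that have finitely many rational knots, take rational values at the knots, and are eventually constant. The test statistic is
\begin{equation}\label{eq:T}
T=\max_{1\le j\le N}\;j^{-1}\,T_{f_j}(\widehat{\mb G}).
\end{equation}
Recompute $T$ after each of $M$ independent uniform permutations of the $N$ columns. The \emph{weighted Gram detector} declares $\mathcal H_1$ if the original value is the largest of the $M+1$ values, with ties broken at random. This calibration is the Monte Carlo permutation test of~\cite{dwass}.

\begin{lemma}[Exact CFAR]
For all $m,n,p$, all $\Sg\succ0$ and all $\mu>0$, the detector has $\PF=1/(M+1)$.
\end{lemma}
\begin{IEEEproof}
Normalization removes $\mu$, so under $\mathcal H_0$ the normalized columns are i.i.d. The $M+1$ values are therefore exchangeable.
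\end{IEEEproof}

The same proof covers non-Gaussian i.i.d.\ nonzero noise vectors, each multiplied by its own arbitrary positive gain.

\begin{remark}[Relation to Whitening]
Take $f(x)=(x+\ell)/(x+\ell')$ with $0<\ell<\ell'$. The eigenvalue in \eqref{eq:Tf} is then a decreasing function of the diagonally loaded root $\lambda_{\max}\big((\mb X\mb X^\dagger+\ell\mb I)^{-1}\mb Y\mb Y^\dagger\big)$ of the normalized data. Whitening corresponds to $\ell,\ell'\to0$ at a fixed ratio. In that limit $f$ only separates the zero eigenvalues of $\widehat{\mb G}$ from the nonzero ones.
\end{remark}

\section{Detection Performance and Fundamental Limits}
We let $M\to\infty$ with $\log M=o(m)$. Thus $\PF$ may tend to zero at any subexponential rate.

\begin{theorem}\label{th:1}
If (A) holds and $\Delta>1$, then the weighted Gram detector has $\PD\to1$.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

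The converse involves the \emph{pooled covariance} $\Sgb=\Sg+(p/N)\mb h\mb h^\dagger$. Define $w_N$ and $F_0^N$ by \eqref{eq:mp} and \eqref{eq:F}, with $c$ replaced by $m/N$ and $\nu$ by the eigenvalue distribution of $\Sgb$. The continuous part of $F_0^N$ is supported on finitely many intervals, whose endpoints are called edges. Following~\cite[Def.~2.7]{ky}, we call $\Sgb$ \emph{regular} if the following hold uniformly for large $m$:
\begin{itemize}
\item the edges are bounded away from zero and from one another;
\item at each edge $x$, the point $w_N(x)$ is bounded away from the eigenvalues of $\Sgb$;
\item within the intervals, the density is bounded below outside any fixed neighborhood of the edges.
\end{itemize}

\begin{theorem}\label{th:2}
Suppose that (A) holds, $\Sgb$ is regular, and $\Delta<1$. Consider any sequence of detectors, possibly knowing $\mu$, with $\PF\to0$ uniformly over the noise covariances $\mb O\Sgb\mb O^\dagger$, where $\mb O$ is unitary. This includes every CFAR detector with $\PF\to0$. Then its detection probability at $(\mb O\Sg\mb O^\dagger,\mb O\mb h)$, averaged over Haar-distributed $\mb O$, tends to zero.
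\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The average over $\mb O$ expresses that the detector is blind, since it removes the advantage of guessing $\mb h$ or the eigenvectors of $\Sg$. The weighted Gram detector is unaffected by $\mb O$, so the two theorems match. The next bound makes $\Delta$ easy to estimate.

\begin{lemma}[Resolvent Bound]\label{lem:res}
Suppose $\chi^2<\infty$. Let $w\ne0$ be real and outside the supports of $\nu$ and $\sigma$, with $\psi(w)\triangleq c\int t^2(w-t)^{-2}\dd\nu(t)<1$. Then $\theta\beta(w)\neq1$ and
\begin{equation}\label{eq:res}
\chi^2\ge\Big(\frac{\theta\beta(w)}{1-\theta\beta(w)}\Big)^2\,\frac{1-\psi(w)}{\psi(w)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define $z$ by \eqref{eq:mp}. Since $\mathrm dz/\mathrm dw=1-\psi(w)>0$, the point $z$ is outside the support of $F_0$ and $w(z)=w$~\cite{sc}. Because $F_1\ll F_0$, both transforms in \eqref{eq:F} are finite at $z$. The function $x\mapsto(z-x)^{-1}$ has variance $w^{-2}\psi/(1-\psi)$ under $F_0$. Its means under $F_1$ and $F_0$ differ by $w^{-1}\theta\beta/(1-\theta\beta)$. The Cauchy--Schwarz inequality gives \eqref{eq:res}.
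\end{IEEEproof}

\begin{remark}[Scope of the Regularity Condition]
Let $c\ne1$, and let all eigenvalues of $\Sg$ lie in an interval on which $\nu$ has a density bounded above and below. Only the top eigenvalue of $\Sgb$ can leave that interval. Call its limit $t_*$, and let $w_+$ be the root of $\psi=1$ to the right of the interval. If $t_*<w_+$, then $\Sgb$ is regular, as in~\cite[Ex.~2.9]{ky}. If $t_*\ge w_+$, then $\theta\beta(t_*)=1$, and letting $w\downarrow t_*$ in \eqref{eq:res} shows that $\Delta=\infty$. For such noise, Theorems~\ref{th:1} and~\ref{th:2} therefore settle every signal satisfying (A) with $\Delta\ne1$.
\end{remark}

We next consider the worst case over a noise uncertainty class. For $a>1$, put
\begin{equation}\label{eq:gW}
\gW=\frac{1+\sqrt{a(a+b-1)/b}}{a-1},\qquad K_0=\frac{a+b+b\gW}{a+b-1}.
\end{equation}
Here $\gW$ is the whitening threshold of~\cite{ns}. For $a\le1$, put $\gW=K_0=\infty$.

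\begin{theorem}\label{th:3}
Fix $K\in[1,\infty)$ and $\gamma>0$. Let $\mathcal U$ be the set of pairs $(\Sg,\mb h)$ with $\kappa(\Sg)\le K$ and $\mb h^\dagger\Sg^{-1}\mb h=\gamma$. Define
\begin{equation}\label{eq:minimax}
\gamma_*(K)=k-1+\sqrt{\frac{k^2-a(k-1)^2}{b}},\qquad k=\min(K,K_0).
\end{equation}
If $\gamma>\gamma_*(K)$, the weighted Gram detector has $\inf_{\mathcal U}\PD\to1$. If $\gamma<\gamma_*(K)$, every sequence of detectors with $\PF\to0$ at $\Sg=\mb I_m$ has $\inf_{\mathcal U}\PD\to0$, even if it knows $K$, $\gamma$ and $\mu$. The function $\gamma_*$ increases strictly from $b^{-1/2}$ to $\gW$ as $K$ goes from $1$ to $K_0$.
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\textit{Corollary 3.1 (Cost of Whitening):} Assume (A) and $n\ge m$. If $\gamma<\gW$, every detector based on the eigenvalues of $\Ps$, including the SCN, has $\PD\to0$ when $\PF\to0$. In contrast, if $a>1$ and $\int t\dd\nu\ne K_0\int t\dd\sigma$, the weighted Gram detector has $\PD\to1$ for all $\gamma>\gW-\epsilon$, for some $\epsilon=\epsilon(a,b,\nu,\sigma)>0$.

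\begin{IEEEproof}
The law of the eigenvalues of $\Ps$ depends on $(\Sg,\mb h)$ only through the SNR. The first claim thus follows from the converse in Appendix C with $K$ large. For the second, the partition of $[0,\infty)$ into $\{0\}$ and $(0,\infty)$ gives
\[
\Delta\ge\frac ab\,\frac{1-c}{c}\Big(\frac\theta{1+\theta}\Big)^2 .
\]
The right side increases strictly with $\gamma$ and equals one at $\gW$. Equality requires $\mathrm dF_1/\mathrm dF_0=(\theta+c)/(c(1+\theta))$ on $(0,\infty)$. By \eqref{eq:F}, the means of $F_0$ and $F_1$ are $c\int t\dd\nu$ and $c\int t\dd\nu+\theta\int t\dd\sigma$. So equality forces $\int t\dd\nu/\int t\dd\sigma=(1+\theta)/(1-c)$, which is $K_0$ at $\gamma=\gW$. Hence $\Delta>1$ for $\gamma\ge\gW$. Since $\chi^2$ is weakly lower semicontinuous, this persists slightly below $\gW$.
\end{IEEEproof}

\textit{Corollary 3.2 (One Quiet Direction):} Let $\Sg=\mb I_m+(\ell_0-1)\mb v\mb v^\dagger$ with $0<\ell_0\le1$, and let $\mb h$ be parallel to the unit vector $\mb v$. Put $\ell_1=(1+\gamma)\ell_0$ and
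\begin{equation}\label{eq:ell}
\mathcal E(\ell_0,\ell_1)=a(\ell_0-1)^2+b(\ell_1-1)^2 .
\end{equation}
If $\mathcal E>1$, the weighted Gram detector has $\PD\to1$. If $\mathcal E<1$, every CFAR detector with $\PF\to0$ has $\PD\to0$ on average over uniformly distributed $\mb v$.

\begin{IEEEproof}
With $t=(1+\theta)\ell_0$ we have
\begin{equation}\label{eq:ell2}
c\,\mathcal E=(t-1)^2+(a/b)\,\theta^2\ell_0^2 .
\end{equation}
Maximizing \eqref{eq:res} over $|w-1|>\sqrt c$ gives $\chi^2\ge\theta^2\ell_0^2/(c-(t-1)^2)_+$. Thus $\mathcal E>1$ implies $\Delta>1$. The case $\mathcal E<1$ is proved in Appendix C.
\end{IEEEproof}

\section{Numerical Results}
Table~\ref{tab} evaluates \eqref{eq:gW} and \eqref{eq:minimax}. The entries are large-array limits, and no simulation is involved.

\begin{table}[h]
\centering
\caption{Minimax threshold $\gamma_*(K)$ and whitening threshold $\gW$ (linear scale)}\label{tab}
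\begin{tabular}{cc|cccc|cc}
$n/m$&$p/m$&$K=1$&$K=2$&$K=4$&$K=10$&$\gW$&$K_0$\\\hline
0.5&1&1.00&2.87&6.39&16.71&$\infty$&$\infty$\\
1&1&1.00&2.73&5.65&13.36&$\infty$&$\infty$\\
1.25&2&0.71&2.17&4.54&8.74&8.74&9.22\\
2&2&0.71&2.00&2.73&2.73&2.73&3.15
\end{tabular}
\end{table}

If the noise happens to be white, the detector attains the known-covariance threshold $b^{-1/2}$ for any training ratio $a>0$, while remaining CFAR for every covariance. For $n=p=2m$, this is a gain of $5.9$\,dB over whitening. In the case $m=n=p$, treated in closed form in~\cite{source}, the SCN fails at every fixed SNR, whereas $\gamma_*(K)=K-1+\sqrt{2K-1}$.

For a given noise covariance, detectability need not be monotone in the SNR. Take $m=n=p$ and $\ell_0=0.2$ in Corollary~3.2. The signal is detectable for $0<\gamma<1$ and for $\gamma>7$, but not for $1<\gamma<7$. A signal of moderate strength fills in the quiet direction that would otherwise reveal where to look.

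\section{Conclusion}
For rank-one signals in Gaussian noise of bounded condition number, the boundary of blind CFAR detection in large arrays is $\Delta=1$ when the pooled covariance is regular. One exactly CFAR detector attains this boundary, and it also attains the minimax threshold for every condition number bound. The whitening threshold is minimax precisely when $K\ge K_0$. The critical case $\Delta=1$, the converse for general irregular spectra, and a good choice of weights for small arrays remain open.

\section*{Appendix A (Proof of Theorem 1)}
An event is called \emph{overwhelming} if its probability is at least $1-e^{-\delta N}$ for some $\delta>0$ and all large $N$. We use two facts about a Haar unitary $\mb U$ of order $N$.
\begin{itemize}
\item A function of $\mb U$ with bounded Lipschitz constant in the Frobenius norm is overwhelmingly within any fixed $\epsilon$ of its mean~\cite{meckes}.
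\item Suppose that two deterministic Hermitian matrices have convergent eigenvalue distributions, and that their spectra converge to the limiting supports. Conjugate one of them by $\mb U$. Then the spectrum of any self-adjoint polynomial in the pair converges to the support of its limiting eigenvalue distribution~\cite{cm}.
\end{itemize}
Part (i) of the next lemma is the known edge bound for free compressions (cf.~\cite{bcn}). Its proof, by the invariance method of~\cite{pv}, also yields part (ii).

\begin{lemma}[Random Compressions]\label{lem:comp}
Let $\mb B$ be deterministic and Hermitian of order $N$, with spectrum in a fixed compact subset of $(0,\infty)$. Let $\mb Q$ be an $N\times p$ isometry.

(i) If the range of $\mb Q$ is uniformly distributed, then $\lambda_{\min}(\mb Q^\dagger\mb B\mb Q)\ge n/\tr\mb B^{-1}-\epsilon$ overwhelmingly, uniformly in $\mb B$, for each $\epsilon>0$.

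(ii) Let the range of $\mb Q$ be uniform among the subspaces containing a given unit vector $\mb u$. Suppose that the eigenvalue distribution of $\mb B$ tends to $\eta_0$ and the spectral measure of $\mb u$ tends to $\eta_1$. Put $s_j(\omega)=\int(x-\omega)^{-1}\dd\eta_j(x)$, and suppose that
\begin{equation}\label{eq:cond}
(1-q)\,s_0'(0)<s_0(0)^2,\qquad(1-q)\,s_1(0)>s_0(0).
\end{equation}
Then $\lambda_{\min}(\mb Q^\dagger\mb B\mb Q)\le n/\tr\mb B^{-1}-\epsilon$ with probability tending to one, for some $\epsilon>0$.
\end{lemma}
\begin{IEEEproof}
First let $\mb Q$ be Haar, and let the eigenvalue distribution of $\mb B$ tend to $\eta_0$. For $\omega\le0$, put $L(\omega)=\omega+(1-q)/s_0(\omega)$. This function is analytic, has slope $q$ at $-\infty$, and is concave by the Cauchy--Schwarz inequality. Also $L(0)=\lim n/\tr\mb B^{-1}$.

Fix $\lambda<0$ and set $\mb B_\lambda=\mb B-\lambda\mb I$ and $\mb R=\mb Q(\mb Q^\dagger\mb B_\lambda\mb Q)^{-1}\mb Q^\dagger$. Differentiating the invariance under $\mb Q\mapsto e^{t\mb H}\mb Q$ gives
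\[
\E[\mb H\mb R-\mb R\mb H+\mb R\mb H\mb B_\lambda\mb R-\mb R\mb B_\lambda\mb H\mb R]=\mb 0
\]
for skew-Hermitian $\mb H$, and hence for all $\mb H$ by linearity. Take $\mb H=\mb e_i\mb e_j^\dagger$, extract row $i$, and sum over $i$. Since $\tr\mb R\mb B_\lambda=p$, we obtain
\[
\E\big[n\mb R+(\tr\mb R)(\mb B_\lambda\mb R-\mb I)\big]=\mb 0.
\]
The quantity $\tr\mb R/N$ is bounded below and concentrates. Hence $\|\E\mb R-(\mb B-\omega_N)^{-1}\|\to0$, where $\omega_N=\lambda-n/\E\tr\mb R<\lambda$. Taking traces gives $L(\omega_N)\to\lambda$. For sufficiently negative $\lambda$, it follows that $\omega_N$ tends to the solution $\omega$ of $L(\omega)=\lambda$ on the increasing branch. By concentration, for deterministic bounded $\mb v$,
\begin{equation}\label{eq:sub}
\tr\mb R/N\to s_0(\omega),\qquad\mb v^\dagger\mb R\mb v-\mb v^\dagger(\mb B-\omega)^{-1}\mb v\to0\qquad\text{in probability}.
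\end{equation}

(i) By \eqref{eq:sub}, the limiting eigenvalue distribution of $\mb Q^\dagger\mb B\mb Q$ has Stieltjes transform $s_0(L^{-1}(\lambda))/q$ for very negative $\lambda$. By concavity, the increasing branch of $L$ covers $(-\infty,L(0))$, so this transform continues analytically along that half-line. A Stieltjes transform is singular at the left end of the support, by Pringsheim's theorem. The support therefore lies in $[L(0),\infty)$.

For an arbitrary sequence $\mb B$, split the ordered eigenvalues of $\mb B^{-1}$ into $J$ groups of nearly equal size, and raise each eigenvalue to the maximum of its group. This decreases $\mb B$ and changes $\tr\mb B^{-1}/N$ by $O(1/J)$. Along any subsequence on which the $J$ values converge, \cite{cm} excludes outliers. Letting $J\to\infty$ proves the bound with probability tending to one, for every sequence $\mb B$. Concentration makes it overwhelming and uniform.

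(ii) We may take $\mb Q=[\mb u,\mb Q']$ with $\mb Q'$ Haar in $\mb u^\perp$. Let $\mb B'$ be the compression of $\mb B$ to $\mb u^\perp$, and let $\mb v$ be the projection of $\mb B\mb u$ onto $\mb u^\perp$. By interlacing, $\mb B'$ also has limiting eigenvalue distribution $\eta_0$. Apply \eqref{eq:sub} to $\mb B'$ and use the Schur complement formula twice. For very negative $\lambda=L(\omega)$,
\[
\frac1{[(\mb Q^\dagger\mb B\mb Q-\lambda)^{-1}]_{11}}=\mb u^\dagger\mb B\mb u-\lambda-\mb v^\dagger(\mb B'-\omega)^{-1}\mb v+o_P(1)\;\to\;\frac1{s_1(\omega)}-\frac{1-q}{s_0(\omega)}.
\]
Thus the spectral measure of $\mb e_1$ under $\mb Q^\dagger\mb B\mb Q$ converges in probability to a deterministic measure $\eta$ with
\[
\Big(\frac1{s_1(\omega)}-\frac{1-q}{s_0(\omega)}\Big)\int\frac{\dd\eta(x)}{x-L(\omega)}=1 .
\]
The first condition in \eqref{eq:cond} says that $L'(0)>0$, so $L$ increases on $(-\infty,0]$. If $\eta$ were supported in $[L(0),\infty)$, the identity would extend analytically to all $\omega<0$, with a positive integral. But the second condition makes the first factor negative near $\omega=0$. So $\eta$ has mass strictly below $L(0)$, which proves (ii).
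\end{IEEEproof}

\emph{Step 1: Normalization.} The detector is scale invariant, so take $\tr\Sg=N$. For each $\epsilon>0$, all columns $\mb z_k$ of $\mb Z$ overwhelmingly satisfy $|\|\mb z_k\|^2/N-1|\le\epsilon$, and $\|\mb G\|$ is overwhelmingly bounded. Hence $\|\widehat{\mb G}-\mb G\|$ is overwhelmingly smaller than any fixed constant. Each $T_{f_j}$ is uniformly continuous in operator norm on bounded sets, uniformly in $N$, by polynomial approximation of $f_j$ and $1/f_j$. We may therefore work with $\mb G$.

\emph{Step 2: Choice of weight.} We claim that some $f=f_j$ satisfies
\begin{equation}\label{eq:weight}
(1-q)\int f^2\dd F_0<\Big(\int f\dd F_0\Big)^2,\qquad(1-q)\int f\dd F_1>\int f\dd F_0 .
\end{equation}
These conditions are open in $L^2(F_0+F_1)$, so it suffices to find a bounded positive measurable $f$. If $F_1(A)>0=F_0(A)$ for some set $A$, take $f=1+C1_A$ with $C$ large.

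Otherwise, let $r=\mathrm dF_1/\mathrm dF_0$ and $\varphi=\min(r,C)-\int\min(r,C)\dd F_0\ge-1$. Since $\chi^2>b/a$, we have $v\triangleq\int\varphi^2\dd F_0>b/a$ for large $C$. Also $\int\varphi\dd F_1\ge v$, because $\varphi$ and $(r-C)_+$ are both nondecreasing functions of $r$. Take $f=1+t\varphi$ with $b/(av)<t<\sqrt{b/(av)}$. As $1/(1-q)=1+b/a$, this $f$ satisfies \eqref{eq:weight}.

\emph{Step 3: The original statistic.} Given $\mb s$, the law of $\mb Z$ is invariant under right multiplication by unitaries fixing $\mb u$. So $[f(\mb G)^{-1}]_{\mathcal S}$ has the same spectral law as the compression of $f(\mb G)^{-1}$ to a uniform $p$-dimensional subspace containing $\mb u$. Apply Lemma~\ref{lem:comp}(ii) conditionally on $(\mb G,\mb u)$, with $\mb B=f(\mb G)^{-1}$. By Lemma~\ref{lem:spec}, the conditions \eqref{eq:cond} are exactly \eqref{eq:weight}. Hence $\Pr(T>\epsilon)\to1$ for some $\epsilon>0$.

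\emph{Step 4: The permuted statistics.} A randomly permuted $\mb Z$ has the law of $\mb Z_0+\mb h\mb s_1^\dagger$, where $\mb s_1$ is a random permutation of $\mb s$. By hypergeometric and gamma tail bounds, the squared norms of its components in $\mathcal S$ and $\mathcal S^\perp$, divided by $N$, are overwhelmingly close to $q^2$ and $q(1-q)$. The same holds for $\mb s_2\sim\mathcal{CN}_N(\mb 0,q\mb I)$.

Both $T_f$ and the law of $\mb Z_0$ are invariant under unitaries preserving $\mathcal S$. After applying such a unitary, we may suppose that $\|\mb s_1-\mb s_2\|/\sqrt N$ is overwhelmingly smaller than any fixed constant. We may then replace $\mb s_1$ by $\mb s_2$, as in Step 1. The Gram matrix of $\mb Z_0+\mb h\mb s_2^\dagger$ is unitarily invariant. Lemma~\ref{lem:comp}(i) therefore shows that, for each fixed $j$, the permuted $T_{f_j}$ is overwhelmingly at most $\epsilon$.

Since $T_f\le1$, the terms with $j>1/\epsilon$ in \eqref{eq:T} never exceed $\epsilon$. So a permuted $T$ exceeds $\epsilon$ with probability at most $e^{-\delta N}$. Finally $Me^{-\delta N}\to0$, and Step 3 completes the proof.\hfill$\blacksquare$

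\section*{Appendix B (Proof of Theorem 2)}
Here $C$ and $C'$ denote positive constants independent of $N$, and $q_N=p/N$.

\emph{Step 1: The likelihood ratio.} Let $P_0$ be the model \eqref{eq:pool} with $\mb s\sim\mathcal{CN}_N(\mb 0,q_N\mb I)$. This is $\mathcal H_0$ with noise covariance $\Sgb$. Let $P_1$ be the model in which $\|\mb s\|$ has the same law as under $P_0$, while $\mb u$ is independent and uniform on the unit sphere of $\mathcal S$.

The hypothesis $\mathcal H_1$ differs from $P_1$ only in the law of $\|\mb s\|^2$. Under these two models, $(\|\mb s\|^2-p)/\sqrt p$ converges in total variation to $\mathcal N(0,1)$ and $\mathcal N(0,q)$, respectively. They are therefore mutually contiguous. For Haar $\mb O$, the conditional law of $\mb O\mb Z$ given $\mb G$ is the same in every model. It thus suffices to show that the law of $\mb G$ under $P_1$ is contiguous to its law under $P_0$.

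Under $P_0$, Gaussian regression gives
\begin{equation}\label{eq:reg}
\mb s=\mb Z^\dagger\mb k+\bm\xi,\qquad\mb k=q_N\Sgb^{-1}\mb h,\qquad\bm\xi\sim\mathcal{CN}_N(\mb 0,v_0\mb I),\qquad v_0=\frac{q_N}{1+q_N\mb h^\dagger\Sg^{-1}\mb h},
\end{equation}
with $\bm\xi$ independent of $\mb Z$. Take a uniformly randomized singular value decomposition $\mb Z=\sqrt N\,\mb U\mb D\mb V^\dagger$ with $\mb U$ and $\mb V$ square. Let $\La=\mb D^\dagger\mb D$ have diagonal entries $\lambda_i$. Given $\La$, the matrices $\mb U$ and $\mb V$ are independent, $\mb V$ is Haar, and $\mb U$ has Haar density
\begin{equation}\label{eq:hciz}
\exp\Big(-N\sum_{i\le\min(m,N)}\lambda_i\,(\mb U^\dagger\Sgb^{-1}\mb U)_{ii}-\Phi(\La)\Big),
\end{equation}
where $\Phi$ is the logarithm of the normalizing constant. The vector $\mb x=\mb V^\dagger\mb u$ is the normalization of
\begin{equation}\label{eq:x}
\sqrt N\,\mb D^\dagger\mb U^\dagger\mb k+\mb V^\dagger\bm\xi ,
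\end{equation}
and it is independent of $\mb V$. Let $g$ be its density on the unit sphere given $\La$, relative to the uniform law. This density is invariant under changes of phase of the individual coordinates.

Given $\La$ and $\mb u$, the matrix $\mb V$ has Haar density $g(\mb V^\dagger\mb u)$. By equivariance, this holds for every $\mb u$. So the likelihood ratio of $P_1$ to $P_0$ for $(\La,\mb V)$ is the average of $g(\mb V^\dagger\mb u)$ over the unit sphere of $\mathcal S$.

For a set $\mathcal A=\mathcal A(\La)$ of unit vectors, let $L_{\mathcal A}$ be the same average with $g1_{\mathcal A}$ in place of $g$. The squared overlap of two independent uniform unit vectors in $\mathbb C^d$ is $\mathrm{Beta}(1,d-1)$. The ratio of these densities for $d=p$ and $d=N$ gives
\begin{equation}\label{eq:second}
\E_0[L_{\mathcal A}^2\mid\La]=\frac{p-1}{N-1}\,\E_{g\otimes g}\big[\phi\,1_{\mathcal A\times\mathcal A}\big],\qquad\phi=\big(1-|\mb x^\dagger\mb x'|^2\big)^{-n}.
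\end{equation}
Every test $0\le\varphi\le1$ based on $\mb G$ satisfies $\E_1\varphi\le P_0(\mb x\notin\mathcal A)+(\E_0L_{\mathcal A}^2\;\E_0\varphi)^{1/2}$. It remains to find $\mathcal A$ such that $P_0(\mb x\in\mathcal A)\to1$ and \eqref{eq:second} is bounded uniformly in $\La$.

\emph{Step 2: The signal on short spectral intervals.} We use the following results of~\cite[Sec.~3 and App.~A]{ky} for regular $\Sgb$. Fix small $\tau,\epsilon>0$, and let $z=x+\mathrm i\eta$ with $\tau\le x\le1/\tau$ and $N^{-1+\tau}\le\eta\le1$. Then $w=w_N(z)$ is bounded, and it is bounded away from zero and from the spectrum of $\Sgb$. Let $\mb S=\mb Z\mb Z^\dagger/N$. With $P_0$-probability tending to one, the nonzero eigenvalues of $\mb G$ lie in $\mathcal J=[2\tau,1/(2\tau)]$ and, for all such $z$,
\begin{equation}\label{eq:local}
\Big|\frac1N\tr(z-\mb G)^{-1}-\frac1w\Big|+\Big|\mb k^\dagger\big[z(z-\mb S)^{-1}-w(w-\Sgb)^{-1}\big]\mb k\Big|\le\frac{N^\epsilon}{\sqrt{N\eta}} .
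\end{equation}

Insert \eqref{eq:reg} into $N^{-1}\mb s^\dagger(z-\mb G)^{-1}\mb s$. Given $\mb Z$, its mean is $\mb k^\dagger\mb S(z-\mb S)^{-1}\mb k+v_0N^{-1}\tr(z-\mb G)^{-1}$. The remainder is a Gaussian polynomial of degree two. Its variance is $O(1/(N\eta))$, by \eqref{eq:local} and the identity $|z-\lambda|^{-2}=-\eta^{-1}\operatorname{Im}(z-\lambda)^{-1}$. Gaussian tail bounds on a polynomially fine grid of $z$ then give, uniformly in $z$ and with probability tending to one,
\begin{equation}\label{eq:localu}
\mb u^\dagger(z-\mb G)^{-1}\mb u=H_N(w)+O\Big(\frac{N^{2\epsilon}}{\sqrt{N\eta}}\Big),\qquad H_N(w)=\frac{v_0}{q_Nw}+q_N\mb h^\dagger\Sgb^{-1}(w-\Sgb)^{-1}\mb h .
\end{equation}

We have $H_N(w)=\int(w-t)^{-1}\dd\pi_N(t)$ for a probability measure $\pi_N$ carried by zero and the spectrum of $\Sgb$. So $H_N(w_N(z))$ is the transform of a probability measure $F_1^N$. On $\mathcal J$, its density relative to $F_0^N$ is $r_N=\int|w_N|^2|w_N-t|^{-2}\dd\pi_N(t)\le C$. The Sherman--Morrison formula gives $1/H_N(w)=w(1-q_N\mb h^\dagger(w-\Sg)^{-1}\mb h)$, which tends to $w(1-\theta\beta(w))$.

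For $x\in\mathcal J$, any nonreal limit point of $w_N(x)$ solves \eqref{eq:mp} at $z=x$, and so equals $w(x)$. Along a subsequence with a real limit, the density of $F_0^N$ at $x$ tends to zero. The reverse Fatou lemma therefore yields
\begin{equation}\label{eq:fatou}
\limsup\int_{\mathcal J}r_N^2\dd F_0^N\le\int_{(0,\infty)}\Big(\frac{\dd F_1}{\dd F_0}\Big)^2\dd F_0 .
\end{equation}

Cover $\mathcal J$ by consecutive cells of length $N^{-3/4}$. The indices of the eigenvalues in a nonempty cell form a \emph{block}. If $N>m$, the indices of the zero eigenvalues form one further block. For a block $B$, let $d_B=|B|$ and $\rho_B=\sum_{i\in B}|x_i|^2$. Since $\Delta<1$, we can fix $\alpha_0$ with
\[
(1-q)(1+\chi^2)=1-q+q\Delta<\alpha_0<1.
\]
We claim that, with probability tending to one, all nonzero blocks have $d_B\le CN^{1/4}$ and
\begin{equation}\label{eq:good}
\max_i|x_i|^2\le N^{-0.99},\qquad n\sum_B\rho_B^2/d_B\le\alpha_0 .
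\end{equation}

For nonzero eigenvalues, the first inequality follows from \eqref{eq:localu} at $z=\lambda_i+\mathrm iN^{-0.995}$. On the zero block it holds because the coordinates of \eqref{eq:x} there are i.i.d.\ Gaussian.

For the other claims, take $\eta=N^{-7/8}$. The four transforms involved are bounded, so each of the four measures gives mass $O(\eta)$ to intervals of length $\eta$ in $[\tau,1/\tau]$. Smoothing by the Poisson kernel of width $\eta$ thus changes the mass of a cell by $O(\eta\log N)$. Integrating the imaginary parts of \eqref{eq:local} and \eqref{eq:localu} over a cell $I$ with block $B$ gives
\[
|d_B/N-F_0^N(I)|+|\rho_B-F_1^N(I)|\le N^{-3/4-1/20}.
\]
In particular $d_B\le CN^{1/4}$. The sum $N\sum_B\rho_B^2/d_B$ has three parts.
\begin{itemize}
\item Cells with $F_0^N(I)\ge N^{-3/4-1/40}$ contribute at most $\int_{\mathcal J}r_N^2\dd F_0^N+o(1)$, by Jensen's inequality.
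\item The other cells have $\sum\rho_B\le CN^{-1/40}$ and $N\rho_B/d_B\le N^{0.01}$, so they contribute $o(1)$.
\item The zero block, if present, contributes $F_1(\{0\})^2/F_0(\{0\})+o(1)$. This follows from Lemma~\ref{lem:spec}, whose proof also applies under $P_0$, and from the spectral gap at zero. Note that regularity forces $c\ne1$.
\end{itemize}
By \eqref{eq:fatou}, the total is at most $1+\chi^2+o(1)$. This proves \eqref{eq:good}.

\emph{Step 3: Approximate invariance within blocks.} Fix $\La$ with its nonzero eigenvalues in $\mathcal J$ and with $d_B\le CN^{1/4}$ on nonzero blocks. For any other $\La$, set $\mathcal A=\emptyset$. Let $\widetilde\La$ replace each $\lambda_i$ by the mean $\tilde\lambda_i$ of its block. Let $\tilde g$ be the density obtained by using $\widetilde\La$ in \eqref{eq:hciz} and \eqref{eq:x}. It is invariant under independent unitary rotations of the blocks. We claim that the Kullback--Leibler divergence satisfies
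\begin{equation}\label{eq:KL}
D(g\,\|\,\tilde g)\le CN^{1/2}.
\end{equation}

The function $\Phi$ is convex and symmetric in the nonzero eigenvalues. This has two consequences. First, $\Phi(\widetilde\La)\le\Phi(\La)$. Second, the numbers
\[
e_i=\E\big[(\mb U^\dagger\Sgb^{-1}\mb U)_{ii}\mid\La\big]=-N^{-1}\partial_i\Phi(\La)
\]
are ordered oppositely to the $\lambda_i$. They lie in $[0,\|\Sgb^{-1}\|]$, so their oscillations $\operatorname{osc}_B(e)$ over the nonzero blocks sum to at most $C$. Since $\tilde\lambda_i-\lambda_i$ sums to zero on each block, the divergence between the two laws of $\mb U$ is
\[
N\sum_ie_i(\tilde\lambda_i-\lambda_i)+\Phi(\widetilde\La)-\Phi(\La)\le N\cdot CN^{1/4}\cdot N^{-3/4}\sum_B\operatorname{osc}_B(e)\le C'N^{1/2}.
\]
Given $\mb U$, the two versions of \eqref{eq:x} are Gaussian with covariance $v_0\mb I$. Because $(\lambda_i^{1/2}-\tilde\lambda_i^{1/2})^2\le N^{-3/4}$, their divergence is at most $N^{1/4}\|\mb k\|^2/v_0$. The chain rule and data processing give \eqref{eq:KL}.

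Let $\mathcal A$ be the set of $\mb x$ that satisfy \eqref{eq:good} and $g(\mb x)\le\exp(N^{2/3})\,\tilde g(\mb x)$. Since $\E_g(\log(g/\tilde g))_+\le D(g\|\tilde g)+1$, Markov's inequality and Step 2 give $P_0(\mb x\in\mathcal A)\to1$.

\emph{Step 4: Typical pairs.} Choose $\alpha_1$ and $\delta>0$ with $\alpha_0<(1-2\delta)\alpha_1$ and $0<\alpha_1<1-\delta$. Put
\[
W=\sum_i|x_i|^2|x_i'|^2,\qquad\mathcal T=\{nW\le\alpha_1,\ |\mb x^\dagger\mb x'|^2\le\delta\}.
\]
Under both $g\otimes g$ and $\tilde g\otimes\tilde g$, the phases of the coordinates are independent and uniform given their moduli. Expanding powers gives $\E[|\mb x^\dagger\mb x'|^{2j}\mid\text{moduli}]\le j!\,W^j$. Hence
\begin{equation}\label{eq:phase}
\E\big[\exp(t|\mb x^\dagger\mb x'|^2)\mid\text{moduli}\big]\le(1-tW)^{-1},\qquad0\le tW<1 .
\end{equation}
On $\mathcal T$ we have $\phi\le\exp(n|\mb x^\dagger\mb x'|^2/(1-\delta))$. Therefore $\E_{g\otimes g}[\phi1_{\mathcal T}]\le(1-\alpha_1/(1-\delta))^{-1}$.

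\emph{Step 5: Atypical pairs.} Write $\widetilde\E$ and $\widetilde P$ for $\tilde g\otimes\tilde g$. Condition on block masses $\rho_B$ and $\rho_B'$ compatible with \eqref{eq:good}. The blocks of $\mb x$ and $\mb x'$ are then independent and uniform on spheres. Put $a_B=(\rho_B\rho_B')^{1/2}$. The Cauchy--Schwarz inequality gives $\sum a_B\le1$ and $n\sum a_B^2/d_B\le\alpha_0$.

We first show that atypical pairs are rare. Fix $\mb x\in\mathcal A$. For $i\in B$, put $t_i=|x_i|^2\rho_B'/d_B\le N^{-1.98}$, so that $n\sum t_i\le\alpha_0$. Multiplying $(|x_i'|^2)_{i\in B}$ by an independent gamma variable of shape $d_B$ and mean one produces independent exponential variables. Jensen's inequality thus gives, for $t=\delta N^{1.98}$,
\[
\widetilde\E\,e^{tW}\le\prod_i(1-t\,t_i)^{-1}\le\exp\Big(\frac{t\,\alpha_0}{n(1-\delta)}\Big).
\]
So $nW>\alpha_1$ has probability at most $\exp(-C'N^{0.98})$. When $nW\le\alpha_1$, \eqref{eq:phase} with $t=n$ bounds the probability of $|\mb x^\dagger\mb x'|^2>\delta$ by $Ce^{-\delta n}$. Hence
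\begin{equation}\label{eq:rare}
\widetilde P\big((\mathcal A\times\mathcal A)\setminus\mathc6T\big)\le C\exp(-C'N^{0.98}).
\end{equation}

We next bound a higher moment of $\phi$. Call $B$ small if $d_B<2/(1-\alpha_1)$, and large otherwise. There are $O(N^{3/4})$ blocks, so \eqref{eq:good} gives $a_{\mathrm s}\triangleq\sum_{\text{small}}a_B\le CN^{-0.24}$. For large blocks, let $\zeta_B$ be the modulus of the inner product of the normalized blocks of $\mb x$ and $\mb x'$. The $\zeta_B^2$ are independent $\mathrm{Beta}(1,d_B-1)$ variables. Put $\hat a_B=a_B/(1-a_{\mathrm s})$ and $\zeta=\sum_{\text{large}}\hat a_B\zeta_B$. Then $|\mb x^\dagger\mb x'|\le a_{\mathrm s}+(1-a_{\mathrm s})\zeta$, so by convexity
\[
1-|\mb x^\dagger\mb x'|^2\ge(1-a_{\mathrm s})(1-\zeta^2).
\]
For $j\ge1$, the Jensen and Cauchy--Schwarz inequalities give, with sums over large blocks,
\[
\zeta^{2j}\le\Big(\sum\hat a_B\zeta_B^j\Big)^2\le\Big(\sum\frac{\hat a_B^2}{d_B}\Big)\sum d_B\zeta_B^{2j}.
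\]
Divide by $j$ and sum over $j$. Since $(1+\delta)n\sum\hat a_B^2/d_B\le\alpha_1$ for large $N$, we obtain
\[
\phi^{1+\delta}\le(1-a_{\mathrm s})^{-2n}\prod_{\text{large}}(1-\zeta_B^2)^{-\alpha_1d_B}.
\]
Each factor of the product has mean $(d_B-1)/(d_B-1-\alpha_1d_B)\le2/(1-\alpha_1)$. Hence $\widetilde\E[\phi^{1+\delta}1_{\mathcal A\times\mathcal A}]\le\exp(CN^{0.76})$.

The definition of $\mathcal A$, H\"older's inequality and \eqref{eq:rare} now give
\[
\E_{g\otimes g}\big[\phi\,1_{(\mathcal A\times\mathcal A)\setminus\mathcal T}\big]\le\exp\big(2N^{2/3}+CN^{0.76}-C'N^{0.98}\big)\to0 .
\]
Together with Step 4, this bounds \eqref{eq:second} uniformly in $\La$.\hfill$\blacksquare$

\section*{Appendix C (Proof of Theorem 3)}
\emph{Step 1: A geometric form of the threshold.} With $\mathcal E$ as in \eqref{eq:ell}, we claim that
\begin{equation}\label{eq:primal}
1+\gamma_*(K)=\max\{\ell_1/\ell_0:\ \mathcal E(\ell_0,\ell_1)\le1,\ \ell_0\ge1/K\}.
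\end{equation}
A maximizer has $\ell_0\le1$. For $\ell_0=1/k$, the largest value of $\ell_1/\ell_0-1$ is the expression in \eqref{eq:minimax}. If $a\le1$, this expression increases strictly to infinity. If $a>1$, it is strictly concave on its domain. Its maximum then occurs where the line $\ell_1=(1+\gamma)\ell_0$ is tangent to the ellipse, that is, where $\gamma^2=(1+\gamma)^2/a+1/b$. This gives $\gamma=\gW$ and $k=K_0$. Both \eqref{eq:primal} and the last assertion of the theorem follow.

\emph{Step 2: Achievability.} Let $\gamma>\gamma_*(K)$, and scale $\Sg$ to have spectrum in $[1/K,1]$. Every sequence in $\mathcal U$ then has a subsequence satisfying (A). By Theorem~\ref{th:1}, it suffices to prove $\Delta>1$ for all $\nu$ and $\sigma$ on $[1/K,1]$. We may assume that $\chi^2<\infty$.

Take $w=1+1/y$ with $y>-1$, $y\ne0$ and $cy^2<1$. Then $w<0$ or $w>1$. On $[1/K,1]$, the function $t/(w-t)$ has the sign of $y$ and increasing modulus. Hence
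\[
\psi(w)\le cy^2,\qquad|\beta(w)|\ge\frac{|y|}{K+y(K-1)}.
\]
If $y>0$, Lemma~\ref{lem:res} applies on all of $[w,\infty)$. Since $\beta$ vanishes at infinity, this gives $\theta\beta(w)<1$. For either sign of $y$, it follows that $K+y(K-1-\theta)>0$, and \eqref{eq:res} yields
\[
\Delta\ge\frac ab\,\frac{\theta^2(1/c-y^2)}{(K+y(K-1-\theta))^2}.
\]
So $\Delta>1$ as soon as
\begin{equation}\label{eq:dual}
\theta\Big[y+\sqrt{(a/b)(1/c-y^2)}\Big]>K+y(K-1).
\end{equation}

Let $(\ell_0,\ell_1)$ attain \eqref{eq:primal}, so that $\mathcal E=1$. Put $k=1/\ell_0$, $\theta_*=q\gamma_*(K)$ and $y_*=((1+\theta_*)\ell_0-1)/c$. By \eqref{eq:ell2},
\[
1/c-y_*^2=(a/b)\,\theta_*^2/(ck)^2>0.
\]
Substitution shows that the two sides of \eqref{eq:dual} are equal when $(\theta,y,K)=(\theta_*,y_*,k)$.

The derivative of $\mathcal E(s\ell_0,s\ell_1)$ at $s=1$ is $2(1+y_*)$. A feasible rescaling of the maximizer cannot have $\mathcal E<1$, since $\ell_1$ could then be increased. Hence $y_*\ge-1$, with equality if $k<K$. At $y=-1$ the right side of \eqref{eq:dual} does not depend on $K$. So in every case the two sides are equal at $(\theta_*,y_*,K)$, and their common value is at least one. Since $\theta>\theta_*$, \eqref{eq:dual} holds at $y_*$. By continuity it also holds at a nearby admissible $y$.

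\emph{Step 3: Converse.} Let $\gamma<\gamma_*(K)$. The segment from $(1,1)$ to the maximizer in \eqref{eq:primal} contains a point with $\ell_1/\ell_0=1+\gamma$, $1/K\le\ell_0\le1$ and $\mathcal E<1$. For any such point, take
\[
\Sg=\mb I_m+(\ell_0-1)\mb v\mb v^\dagger,\qquad\mb h=\sqrt{\ell_1-\ell_0}\;\mb v,
\]
with $\mb v$ uniform on the unit sphere. These pairs belong to $\mathcal U$. We may take $\mu=1$. Following~\cite{pwbm}, we bound the second moment of the likelihood ratio of this mixture against white noise. Let $\mb v'$ be an independent copy of $\mb v$, and put $x=|\mb v^\dagger\mb v'|^2\sim\mathrm{Beta}(1,m-1)$.

By Gaussian integration and Bernoulli's inequality, the training data contribute the factor
\[
\big(1-(\ell_0-1)^2x\big)^{-n}\le(1-x)^{-n(\ell_0-1)^2}.
\]
If $\ell_1\le1$, the sensing data contribute the analogous factor with $(p,\ell_1)$.

If $\ell_1>1$, write $\mb Y$ as white noise plus $\sqrt{\ell_1-1}\,\mb v\mb s^\dagger$, with $\mb s\sim\mathcal{CN}_p(\mb 0,\mb I)$. Conditioning on $\|\mb s\|^2\le(1+\epsilon)p$ changes the law by $o(1)$ in total variation. A coordinate $\zeta$ of a uniform unit vector in $\mathbb C^p$ satisfies $\E e^{2\operatorname{Re}(t\zeta)}\le e^{|t|^2/p}$. The sensing factor is therefore
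\[
\E_{\mb s,\mb s'}\exp\big(2(\ell_1-1)\operatorname{Re}(\mb v^\dagger\mb v'\,\mb s'^\dagger\mb s)\big)\le e^{(1+\epsilon)^2p(\ell_1-1)^2x}\le(1-x)^{-(1+\epsilon)^2p(\ell_1-1)^2}.
\]

Choose $\epsilon$ and $\alpha$ with $(1+\epsilon)^2\mathcal E<\alpha<1$. For large $m$, the second moment is at most
\[
\E(1-x)^{-\alpha m}=\frac{m-1}{m-1-\alpha m},
\]
which is bounded. The same bound holds if the SNR only converges to $\gamma$. By the Cauchy--Schwarz inequality, $\PF\to0$ in white noise forces the average of $\PD$ over $\mb v$ to tend to zero.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{tandra} R. Tandra and A. Sahai, ``SNR walls for signal detection,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~2, 2008.
\bibitem{chamain} L. D. Chamain, P. Dharmawansa, S. Atapattu, and C. Tellambura, ``Eigenvalue-based detection of a signal in colored noise: Finite and asymptotic analyses,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
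\bibitem{source} T. Udupitiya, S. Atapattu, P. Dharmawansa, C. Tellambura, and M. Debbah, ``Standard condition number--based robust signal detection with whitening under uncertainty,'' arXiv:2411.17939.
\bibitem{obando} A. Obando, T. Udupitiya, S. Atapattu, and K. Sithamparanathan, ``Standard condition number-based detection for MIMO ISAC systems under noise uncertainty,'' arXiv:2603.11516.
\bibitem{ns} R. R. Nadakuditi and J. W. Silverstein, ``Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~4, 2010.
\bibitem{jo} I. M. Johnstone and A. Onatski, ``Testing in high-dimensional spiked models,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{bbp} J. Baik, G. Ben Arous, and S. P\'ech\'e, ``Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices,'' \emph{Ann. Probab.}, vol.~33, 2005.
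\bibitem{omh} A. Onatski, M. J. Moreira, and M. Hallin, ``Asymptotic power of sphericity tests for high-dimensional data,'' \emph{Ann. Statist.}, vol.~41, 2013.
\bibitem{carlson} B. D. Carlson, ``Covariance matrix estimation errors and diagonal loading in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~24, 1988.
\bibitem{li} H. Li, ``Ridge-regularized largest root test for high-dimensional general linear hypotheses,'' arXiv preprint, 2025.
\bibitem{barbier} J. Barbier, F. Camilli, M. Mondelli, and M. S\'aenz, ``Fundamental limits in structured principal component analysis and how to reach them,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~120, 2023.
\bibitem{bcn} S. Belinschi, B. Collins, and I. Nechita, ``Eigenvectors and eigenvalues in a random subspace of a tensor product,'' \emph{Invent. Math.}, vol.~190, 2012.
\bibitem{cm} B. Collins and C. Male, ``The strong asymptotic freeness of Haar and deterministic matrices,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~47, 2014.
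\bibitem{pwbm} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, ``Optimality and sub-optimality of PCA I: Spiked random matrix models,'' \emph{Ann. Statist.}, vol.~46, 2018.
\bibitem{kr} B. Klartag and O. Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{Proc. ACM STOC}, 2011.
\bibitem{ky} A. Knowles and J. Yin, ``Anisotropic local laws for random matrices,'' \emph{Probab. Theory Related Fields}, vol.~169, 2017.
\bibitem{sc} J. W. Silverstein and S.-I. Choi, ``Analysis of the limiting spectral distribution of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, 1995.
\bibitem{rm} F. Rubio and X. Mestre, ``Spectral convergence for a general class of random matrices,'' \emph{Statist. Probab. Lett.}, vol.~81, 2011.
\bibitem{dwass} M. Dwass, ``Modified randomization tests for nonparametric hypotheses,'' \emph{Ann. Math. Statist.}, vol.~28, 1957.
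\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\bibitem{pv} L. Pastur and V. Vasilchuk, ``On the law of addition of random matrices,'' \emph{Comm. Math. Phys.}, vol.~214, 2000.
\end{thebibliography}

\end{document}
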